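# Decoupled-Gate Networks of Polylogarithmic Size Simulate Exponentially Stable Linear Systems for All Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Decoupled-Gate Network (DGN) is a recurrent architecture with no feedback between units, which makes it Incrementally Input-to-State Stable (δISS) for all weights. This paper studies what this guarantee costs in model size, counting both units and bits per weight. First, we prove that one DGN, of size polynomial in $n$ and $\log(C\tau/\varepsilon)$, reproduces within $\varepsilon$ every $n$-dimensional linear time-varying system with unit-bounded forcing and transition matrices decaying as $C(1-1/\tau)^k$. The coefficients are supplied as inputs, initial states are zero, and the error bound holds for all time without an external clock. Second, we obtain polylogarithmic bounds for efficiently computable holomorphic contractions, for chaos-free networks that satisfy the known δISS condition, and for tanh networks whose recurrent matrix has 2-norm or ∞-norm at most one. Finally, we prove that depth is necessary: for a scalar alternating system, DGNs of fixed depth need size polynomial in $\tau$. The results concern representation and do not address training.

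## I. Introduction

Observers and predictive controllers built on Recurrent Neural Networks (RNNs) commonly require the model to be *Incrementally Input-to-State Stable* (δISS) [3]. For most gated architectures, this holds only under conditions on the weights. De Carli et al. [1] derived such a condition for the *Chaos-Free Network* (CFN) of [2]. They then introduced the *Decoupled-Gate Network* (DGN), which needs no condition at all. As in minGRU [4] and Mamba [5], each DGN unit is a scalar recursion with a positive gate, driven only by earlier layers. It is argued in [1], without proof, that stacking layers makes up for the missing feedback.

The question is how large the stack must be. Related architectures are universal approximators [6]–[8], but truncating a system with memory $\tau$ to a window of past inputs [9] gives a size that grows at least linearly in $\tau$. Several results suggest that this is unavoidable. Real diagonal linear models need order $\Omega(\tau)$ to follow an oscillation for $\tau$ steps [10], where the case of input-dependent gates is left open. Models with nonnegative gates cannot track parity in finite precision [11], [12], and state-dependent gates are more expressive than input-dependent ones in the scalar case [13].

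Depth is known to help on a *bounded* horizon. Logarithmically many layers suffice for transformers to simulate automata [14], and for commuting state-space layers to solve word problems, with a state dimension exponential in the horizon [15]. On a bounded horizon, a network can also count time from the first sample and multiply blocks along a binary tree. A δISS network cannot do this indefinitely, because it settles under a constant input. To our knowledge, no bound sublinear in $\tau$ and valid for all time was known, even for $x_k=-(1-1/\tau)x_{k-1}+u_k$.

In this work, we prove such a bound. First, we show that a DGN of size *polylogarithmic* in $\tau$ simulates every uniformly exponentially stable linear time-varying system for all time. The matrices may be dense, non-commuting, and arbitrarily varying. The proof rests on a dichotomy, applied at each of $O(\log\tau)$ time scales. If a certain Gram matrix of filtered residuals varies, its variation supplies a clock for the next scale. If it does not, the solution can be obtained algebraically. Second, we extend the result to three nonlinear classes, including all CFNs certified by the condition of [1]. Third, we show that fixed depth forces polynomial size, and that the polylogarithmic dependence on $\tau$ is optimal up to its exponent.

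We borrow several tools: prefix products [16], least-squares extrapolation [17], the contraction argument of Earle and Hamilton [18], proximal iterations [19], and standard tanh approximations of products [20]. Drawing a clock from the data is inspired by deterministic symmetry breaking [21]. Reducing a nonlinear recursion to a sequence of linear ones is the idea behind parallel Newton methods [22].

Section II fixes the notation and the problem. Section III recalls the two architectures and introduces a programming model for DGNs. Section IV states the results, Section V discusses an example and the limitations, and Section VI concludes.

## II. Preliminaries and problem statement

### A. Notation and preliminaries

Signals are indexed by $k\in\mathbb N$ and vanish for $k<0$. The symbol $\|\cdot\|$ denotes the infinity norm of a vector or matrix, and its supremum over time for a signal. The delay is $(Sv)_k=v_{k-1}$, and $\Delta:=I-S$. For a set of times $\mathcal E$, $\mathcal E+[0,H]$ is the set of times at most $H$ steps after an element of $\mathcal E$.

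We write $\sigma$ for the logistic function, $\circ$ for the element-wise product, and $v_+:=\max(v,0)$. The map $\mathrm{clip}_J$ is the projection onto an interval $J$, and $\mathrm{sat}:=\mathrm{clip}_{[0,1]}$. Scalar functions act component-wise. The notation $\mathrm{poly}$ stands for a universal polynomial, and $c$ for an absolute constant that may change between occurrences. Throughout, $C,\tau\ge2$ are integers, $\rho:=1-1/\tau$, and $\varepsilon\in(0,1/2]$.

### B. Problem statement

We seek small DGNs that reproduce a given system on an unbounded horizon.

**Definition 1 (Simulation).** A network *$\varepsilon$-simulates* a system on a set of input sequences if, with both started from the zero state, their outputs differ by at most $\varepsilon$ at every $k\in\mathbb N$ and for every input in the set. Unless another output is specified, the output of a system is its state.

**Definition 2 (Size).** A network has *size* $s\ge2$ if it has at most $s$ hidden units in total, and each parameter is an integer multiple of $2^{-s}$ of modulus at most $2^s$.

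Since Definition 2 counts bits, a small network cannot rely on unlimited precision.

## III. Chaos-free and decoupled-gate networks

### A. The two architectures

Let $h_k$ be the state of a layer after it has read its input $\tilde u_k$. A CFN layer is

$$
\begin{aligned}
h_k={}&\sigma(W_f\tilde u_k+R_fh_{k-1}+b_f)\circ\tanh h_{k-1}\\
&+\sigma(W_i\tilde u_k+R_ih_{k-1}+b_i)\circ\tanh(W_{\tilde h}\tilde u_k+b_{\tilde h}).
\end{aligned}\tag{1}
$$

The first of the $L$ layers reads $u_k\in[-1,1]^{n_u}$, and each further layer reads the current state of the previous one. The output is affine in the last state. All states remain in $[-2,2]$. Define

$$
\bar\sigma_f:=\sigma\big(\|[2W_f\ \ 2R_f\ \ b_f]\|\big),\qquad \bar\phi:=\tanh\|[2W_{\tilde h}\ \ b_{\tilde h}]\|.
$$

By [1, Theorem 4], a CFN is δISS if every layer satisfies

$$
\rho_{\rm CFN}:=\bar\sigma_f+\tfrac14\|R_f\|+\tfrac14\|R_i\|\bar\phi<1. \tag{2}
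$$

A DGN is a CFN with $R_f=R_i=0$ in all layers. Every DGN is δISS [1, Theorem 5], and hence so is every network constructed below.

### B. Programs

A *program* is a finite list of instructions. Each one forms a new scalar signal from the inputs and from earlier signals, by one of the following:

- a *memoryless* operation: an affine combination, a product, $v_+$, $\tanh v$, $1/v$ or $\ln v$;
- the delay $Sv$;
- a *register* $w_k=f_kw_{k-1}+v_k$, where $f_k\in[0,1]$.

Maxima, minima, medians and clipping can be built from these instructions. A program has *cost* $s$ on a set of input sequences if, on that set:

- it has at most $s$ inputs and instructions;
- all coefficients and signals are bounded by $2^s$;
- all arguments of $1/v$ and $\ln v$ are at least $2^{-s}$;
- every register has gain $\sup_k\sum_{j=0}^k f_k\cdots f_{j+1}\le2^s$.

**Proposition 1 (Programs are DGNs).** *A program of cost $s$ is $\varepsilon$-simulated, on the same input sequences, by a DGN of size $\mathrm{poly}(s,\log(1/\varepsilon))$.*

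## IV. Simulation properties

All proofs are given in the Appendix.

### A. Linear time-varying systems

Consider

$$
x_k=A_kx_{k-1}+b_k,\qquad x_k\in\mathbb R^n. \tag{3}
$$

**Assumption 1 (Uniform exponential stability).** The matrices $\Phi_{k,j}:=A_k\cdots A_{j+1}$ satisfy $\|\Phi_{k,j}\|\le C\rho^{k-j}$ for all $k\ge j\ge-1$.

**Theorem 1 (Linear systems).** *For all $n,C,\tau,\varepsilon$, there is a DGN of size $\mathrm{poly}(n,\log(C\tau/\varepsilon))$, with input $u_k=(A_k/C,\,b_k)$, that $\varepsilon$-simulates (3) on all sequences satisfying Assumption 1 and $\|b\|\le1$.*

The network depends only on $n,C,\tau,\varepsilon$. No bound on the rate of variation of $A_k$ and no common Lyapunov function are needed. Preceding the construction by an affine map covers stable time-invariant, bilinear, and affinely parameter-varying systems.

### B. Nonlinear systems

We next consider $x_k=F(x_{k-1},u_k)$ with $u_k\in\mathcal U\subseteq[-1,1]^{n_u}$.

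**Assumption 2 (Holomorphic contraction).** Let $p\in\{2,\infty\}$, and let $\mathbb B$ be the open unit ball of $\|\cdot\|_p$ in $\mathbb C^n$.

1. For each $u\in\mathcal U$, the map $F(\cdot,u)$ is holomorphic on $\mathbb B$, real at real points, and bounded in $p$-norm by $1-1/\tau$.
2. For each $q$, a memoryless program of cost $\mathfrak c(q)$ computes the coefficients of $t^0,\dots,t^q$ in $F(\sum_{j=0}^q\xi^jt^j,u)$. Its inputs are $u$ and real vectors with $\|\xi^0\|_p\le1-1/(2\tau)$ and $\|\xi^j\|_p\le1$.

**Theorem 2 (Holomorphic contractions).** *Under Assumption 2, the system is $\varepsilon$-simulated by a DGN of size $\mathrm{poly}(n,q,\mathfrak c(q))$, where $q:=\lceil\log_2(100\tau^2/\varepsilon)\rceil$.*

Sigmoidal networks need not satisfy Assumption 2, but they can be reduced to it.

**Theorem 3 (CFNs and tanh networks).** *Consider networks with $n$ hidden units in total, inputs in $[-1,1]^{n_u}$, and parameters bounded by $B\ge2$.*

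*(a) A CFN with $\rho_{\rm CFN}\le1-1/\tau$ in every layer is $\varepsilon$-simulated by a DGN of size $\mathrm{poly}(n,n_u,\log(B\tau/\varepsilon))$. For a single layer, (2) suffices and the size is independent of $\tau$.*

*(b) The network $h_k=\tanh(Rh_{k-1}+Wu_k+b)$, with $\|R\|_2\le1$ or $\|R\|_\infty\le1$, is $\varepsilon$-simulated by a DGN of size $\mathrm{poly}(n,n_u,\log(B/\varepsilon))$.*

Thus, enforcing (2) gives a CFN at most a polynomial advantage over an unconstrained DGN. Part (b) includes the boundary of the classical echo state condition $\|R\|_2<1$ [23], where forgetting need not be exponential.

### C. Necessity of depth

Consider the scalar system

$$
x_k=-(1-1/\tau)\,x_{k-1}+u_k,\qquad u_k\in[-1,1]. \tag{4}
$$

**Theorem 4 (Lower bound).** *There is an absolute constant $c$ such that every DGN with $L$ layers and size $s$ that $\frac18$-simulates (4) satisfies $(s\log_2\tau)^{cL}\ge\tau$.*

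Fixed depth therefore forces $s\ge\tau^{1/(cL)}/\log_2\tau$, and polylogarithmic size forces $L=\Omega(\log\tau/\log\log\tau)$. Since $L\le s$, every such DGN has $s=\Omega(\log\tau/\log\log\tau)$.

## V. Example and limitations

For system (4) and accuracy $1/8$, the bounds compare as follows.

| Model | Bound |
|---|---|
| Linear system with poles in $(0,1)$ | order $\Omega(\tau)$, by the sign-change argument of [10] |
| DGN obtained by truncating the memory | $O(\tau\log\tau)$ layers |
| DGN of fixed depth | size at least $\tau^{\Omega(1)}$ (Theorem 4) |
| Smallest DGN of any depth | size $(\log\tau)^{\Theta(1)}$ (Theorems 1 and 4) |

This system also shows why the proof needs two mechanisms. Under the resonant input $u_k=(-1)^k$, every DGN signal becomes 2-periodic, so no slow clock survives. However, filtered copies of the input then become proportional to each other, and the resonant gain can be read from their ratio.

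The results have several limitations. The polynomials have large degree, which we have not optimized, and the weights can be exponentially large in the size. The constructed DGN may forget a nonzero initial state of its own much more slowly than the target does. Finally, Theorems 2 and 3 do not cover every nonlinear δISS system.

## VI. Conclusion

We proved that DGNs simulate uniformly exponentially stable linear systems for all time, with a size polylogarithmic in the memory and in the inverse accuracy. The same holds for the three nonlinear classes of Section IV-B, and it is impossible at fixed depth. For these systems, unconditional δISS therefore costs little in size, provided the network is deep. It remains open whether contractive piecewise-linear systems admit similar bounds, and whether training can find such representations.

## Appendix: Proofs

**Proof of Proposition 1.** Suppose that the operands of an instruction are perturbed by at most $e\le2^{-cs}$ at all times, and that each evaluation adds an error of at most $e$. Then the result changes by at most $2^{cs}e$. This is clear for memoryless operations and delays. For a register, the error obeys $w'_k=f_kw'_{k-1}+O(e(2^s+|w'_{k-1}|))$, and the claim follows from the gain bound by induction on $k$. It therefore suffices to realize each instruction with additive error $\varepsilon2^{-O(s^2)}$. Below, $\zeta=2^{-\mathrm{poly}(s,\log(1/\varepsilon))}$ is chosen small enough, and is decreased again after each round of substitutions.

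We first simplify the instructions.

- A delay is replaced by a register $w$ with constant gate $\zeta$, since $(w-v)/\zeta=Sv+O(2^s\zeta)$.
- Each gate $f$ is replaced by $\sigma(\ln\tilde f-\ln(1-\tilde f))$, where $\tilde f:=\mathrm{clip}_{[\zeta,1-\zeta]}f$.
- After rescaling, the arguments of reciprocals and logarithms lie in $[2^{-m},1]$ with $m$ polynomial. There, $1/v=\prod_{i\ge0}(1+(1-v)^{2^i})$ and $\ln v=\sum_{i<m}\ln\mathrm{clip}_{[1/2,1]}(2^iv)$. We truncate the product, and replace each logarithm by its Taylor polynomial at $1$.

The new program has polynomial cost $s'$. A DGN unit with forget bias $3\ln\zeta$ outputs $\sigma(v)\tanh(w)$ up to $\zeta^3$. This gives $\tanh$ directly and, with error $2^{O(s')}\zeta$,

$$
v\approx\frac{2\sigma(0)\tanh(\zeta v)}{\zeta},\qquad v_+\approx\frac{\sigma(v/\zeta)\tanh(\zeta v)}{\zeta},\qquad vw\approx\frac{4(\sigma(\zeta v)-\sigma(0))\tanh(\zeta w)}{\zeta^2}.
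$$

For a register, we use the unit $h_k=f_k\tanh h_{k-1}+\sigma(0)\tanh(2\zeta v_k)$. Then $h/\zeta$ obeys the register recursion up to $2^{O(s')}\zeta$ per step. We allot one layer to each instruction, carry earlier signals forward with the first formula, and absorb affine combinations into the weights. Since the states are bounded by $2$, rounding the weights to polynomially many bits adds errors of the same kind. ∎

For Theorems 1–3, it now suffices to construct programs of polynomial cost.

**Setting for Theorem 1.** Let $(Uv)_k:=A_kv_{k-1}$ and $D:=I-U$, so that $x=D^{-1}b$ and $\|x\|\le C\tau$. For the analysis only, we measure a vector at time $j$ by

$$
|v_j|:=\sup_{k\ge j}\rho^{j-k}\|\Phi_{k,j}v_j\|,\qquad |v|_\infty:=\sup_j|v_j|.
$$

Then $\|v_j\|\le|v_j|\le C\|v_j\|$ and $|(Uv)_j|\le\rho|v_{j-1}|$.

Put $\ell:=n+\log_2(C\tau/\varepsilon)$. With $c_0$ a large absolute constant, define

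$$
d:=\lceil\log_4(12Cn)\rceil,\qquad N:=nd,\qquad P:=\lceil c_0\ell^4\rceil,\qquad \delta:=2^{-P},
$$

$$
H:=2\tau P,\qquad M:=9H/\delta,\qquad \Lambda:=2^{11}P^5.
$$

We write $O^*(Y)$ for a quantity bounded by $(PC\tau)^{cN}Y$, with $c$ independent of $c_0$. To a scale $T\in\{1,2,4,\dots\}$ we attach

$$
T_1:=128PT,\qquad T_2:=P^2T_1,\qquad T_3:=16P^2T_2=\Lambda T.
$$

The filter $Q_T:=(I+TD)^{-1}$ is the average

$$
Q_T=\sum_{j\ge0}(1-\gamma)\gamma^jU^j,\qquad \gamma:=\frac{T}{1+T}. \tag{5}
$$

A *clock of order $T$ covering* $\mathcal O\subseteq\mathbb N$ is a family of at most $P^4$ signals $\omega^i$, with values in $[-1,1]$, such that:

- **(C1)** $\omega^i_k\ge\omega^i_{k-1}-1/(8PT)$ for $k\ge1$;
- **(C2)** each $\omega^i$ is at most $1/8$ at least once in any $M$ consecutive times;
- **(C3)** $\max_i\omega^i_k\ge1/2$ for $k\in\mathcal O$.

**Lemma 1 (Systems with resets).** *Let Assumption 1 hold and let $\|b\|\le2^P$. Let $\varrho_k\in[0,1]$ satisfy $\varrho_kA_k=0$ and equal $1$ at least once in any $M$ consecutive times. Then a program of cost $\mathrm{poly}(P)$ computes the solution of (3) exactly from $A$, $b$ and $\varrho$.*

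*Proof.* Multiplying $A$ by the delayed constant $1$, we may assume $A_0=0$. With $\lambda:=e^{-1/M}$, form the timer

$$
w_k:=(1-\varrho_k)(\lambda w_{k-1}+1-\lambda),\qquad t_k:=-M\ln(1-w_k).
$$

Then $t_k\le t_{k-1}+1$, with equality if $\varrho_k=0$, and $t_k=0$ if $\varrho_k=1$. Hence $0\le t_k\le M-1$.

Let $m:=\lceil\log_2M\rceil$ and fix an offset $o\in\{0,\frac13,\frac23\}$. Starting from $v^m:=t+o$, define

$$
\beta^j:=\mathrm{sat}\big(3(v^{j+1}-2^j)+1\big),\qquad v^j:=v^{j+1}-2^j\beta^j,\qquad j=m-1,\dots,0.
$$

Call the offset *clean* at time $k$ if the fractional part of $t_k+o$ is at most $2/3$. In that case, the $\beta^j_k$ are the binary digits of $\nu_k:=\lfloor t_k+o\rfloor$.

Let $F_k(\xi):=A_k\xi+b_k$, and represent affine maps by their coefficients. Set $\Pi^0_k:=F_k$ and

$$
\Xi^j_k:=\beta^j_k\,\Xi^j_{k-1}+(1-\beta^j_k)\Pi^j_k,\qquad \Pi^{j+1}_k:=(1-\beta^j_k)\Pi^j_k+\beta^j_k\,\Pi^j_k\Xi^j_k,
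$$

where juxtaposition of maps denotes composition. We clip the coefficients of $\Pi^{j+1}$ at $\pm C\tau2^P$. This keeps all signals bounded and does not alter any composition of consecutive maps $F_i$. All $\beta^j$ vanish when $t=0$, so the registers $\Xi^j$ have gain at most $M+1$.

Fix $k$. Let $k_0\le k$ be the last time with $\varrho_{k_0}>0$, or $0$ if there is none. Then $F_{k_0}$ is a constant map, and $t$ increases by one per step on $[k_0,k]$. An offset that is clean at $k$ is thus clean on this whole interval. For such an offset, we claim that

$$
\Pi^j_i=F_iF_{i-1}\cdots F_{\max(k_0,\;i-(\nu_i\bmod2^j))},\qquad i\in[k_0,k].
$$

We argue by induction on $j$. The step is immediate if $\beta^j_i=0$. Otherwise, put $i':=i-(\nu_i\bmod2^j)$. If $i'\le k_0$, then $\Pi^j_i$ is constant and $\Pi^{j+1}_i=\Pi^j_i$, as required. If $i'>k_0$, then $\beta^j$ equals $0$ at $i'-1$ and $1$ on $[i',i]$. Hence $\Xi^j_i=\Pi^j_{i'-1}$, which supplies exactly the missing factors.

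Since $k-k_0\le\nu_k<2^m$, we get $\Pi^m_k(0)=x_k$. At least two of the three offsets are clean at any time, so the component-wise median of the three results is $x_k$. ∎

In the next three lemmas, $r$ is a signal with $|r|_\infty\le2C^3\tau$, and $Q:=Q_{T_3}$.

**Lemma 2 (A clock yields a filter).** *Suppose that $T=1$, or that a clock of order $T$ covering $\mathcal O\supseteq\operatorname{supp}r+[0,H]$ is available. Then a program of cost $\mathrm{poly}(P)$ computes $Q^ar$, for $1\le a\le3P$, with error $O^*(\delta)$. The computed signals have norm at most $|r|_\infty$.*

*Proof.* We first approximate $Q_T$ by a linear operator $\tilde Q$. If $T=1$, we truncate (5) at $j=P$ and take $\mathcal O=\mathbb N$. Otherwise, set

$$
\varrho^i:=\mathrm{sat}(3-16\omega^i),\qquad f^i:=\mathrm{sat}(16\omega^i-3),\qquad \pi^i:=\frac{(\omega^i-\frac38)_+}{\max\{\frac18,\sum_{i'}(\omega^{i'}-\frac38)_+\}}.
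$$

Since $\varrho^if^i=0$ and (C2) holds, Lemma 1 computes

$$
\tilde Qv:=\sum_i(I-\gamma f^iU)^{-1}\big((1-\gamma)\pi^iv\big).
$$

Expanding the inverses gives

$$
(\tilde Qv)_k=\sum_{j\ge0}(1-\gamma)\gamma^j\chi_{k,j}(U^jv)_k,\qquad \chi_{k,j}:=\sum_i\pi^i_{k-j}f^i_{k-j+1}\cdots f^i_k\in[0,1].
$$

By (C3), $\sum_i\pi^i=1$ on $\mathcal O$. By (C1), $f^i=1$ for $PT$ steps after any time at which $\pi^i>0$. Thus $\chi_{k,j}=1$ whenever $k-j\in\mathcal O$ and $j\le PT$. As $\gamma^{PT}\le\delta$, in both cases $\tilde Q$ is non-expansive and

$$
|(\tilde Q-Q_T)v|_\infty\le\delta|v|_\infty+\sup_{k\notin\mathcal O}|v_k|.
$$

Each $Q_T^jr$ is an average of the signals $U^ir$, and these vanish outside $\mathcal O$ for $i\le H$. So $Q_T^jr$ is bounded outside $\mathcal O$ by $\rho^H|r|_\infty\le\delta|r|_\infty$. Telescoping yields $|\tilde Q^jr-Q_T^jr|_\infty\le2j\delta|r|_\infty$.

Finally, $Q=\sum_{j\ge1}\Lambda^{-1}(1-1/\Lambda)^{j-1}Q_T^j$. Hence $Q^a$ averages the powers $Q_T^j$ according to a sum of $a$ geometric variables, each exceeding $\Lambda P$ with probability at most $\delta$. We keep the terms $j\le3\Lambda P^2$ and replace $Q_T$ by $\tilde Q$. ∎

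For $0\le a\le N$, let $z^a:=Q^{2P+a}r$, and let $Z_k$ be the $n\times(N+1)$ matrix of their computed approximations. Define the smoothed Gram matrix

$$
G:=\Theta^P(Z^\top Z),\qquad \Theta:=(I+T_1\Delta)^{-1}.
$$

The operator $\Theta$ is a register with constant gate. The kernel $(\kappa_i)$ of $\Theta^P$ is the law of a sum of $P$ geometric variables, each exceeding $PT_1$ with probability at most $\delta$. It therefore has mass at most $P\delta$ beyond $T_2$. The entries of $Z^\top Z$ are bounded by $B_0:=n(2C^3\tau)^2$.

**Lemma 3 (Variation yields a clock).** *Let $T_3\le\tau$. There is a set $\mathcal E'\subseteq\mathbb N$ outside which all entries of $\Delta G$ are bounded by $\delta B_0$. A program of cost $\mathrm{poly}(P)$ computes from $G$ a clock of order $2T$ covering $\mathcal E'+[0,2H]$.*

*Proof.* For each entry $g$ of $G$, let $y^j:=(T_1\Delta/4)^jg$. Since $T_1\Delta\Theta=I-\Theta$, we have $\|y^j\|\le2^{-j}B_0$ for $0\le j\le P$. Let $Y_k$ be the maximum of $\delta B_0$ and of all $|y^j_k|$, taken over all entries and $1\le j<P$. Set

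$$
\Omega:=\max|y^j|/Y,\qquad \mathcal E':=\{k:\Omega_k=1\},
$$

with the maximum over the same indices. Outside $\mathcal E'$ we have $|y^1|<\delta B_0$, which gives the first claim.

The clock consists of the signals $\pm y^j/Y$, for $1\le j<P$, and one more signal defined below. From $\Delta y^j=4y^{j+1}/T_1$ and $\|y^P\|\le\delta B_0$, we get $|\Delta y^j_k|\le4Y_k/T_1$, and hence $|\Delta Y_k|\le4Y_k/T_1$. Therefore

$$
|\Delta(y^j/Y)|\le8/T_1=1/(16PT),
$$

which is (C1) for the order $2T$. If $\pm y^j/Y>1/8$ on an interval, then $\pm y^j>\delta B_0/8$ there. The sum of $y^j=T_1\Delta y^{j-1}/4$ over the interval telescopes and has modulus at most $T_1B_0/2$. So the interval has fewer than $4T_1/\delta\le M$ points, which is (C2).

The last signal is $\omega^0:=\min(1-\Omega,e)$, where

$$
e_k:=\Big(1-\frac1{4H}\Big)(1-\varrho_k)e_{k-1}+\varrho_k,\qquad \varrho:=\mathrm{sat}(8\Omega-7).
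$$

It satisfies (C1), because $e$ falls by at most $1/(4H)\le8/T_1$ per step. While $\omega^0>1/8$, we have $\varrho=0$, and $e$ decays below $1/8$ within $9H$ steps. This gives (C2). Finally, $e=1$ on $\mathcal E'$, so $e\ge1/2$ on $\mathcal E'+[0,2H]$. On this set $\max(\Omega,\omega^0)\ge1/2$, which is (C3). ∎

**Lemma 4 (Stationarity yields the solution).** *Let $T_3\le\tau$ and $k\notin\mathcal E'+[0,H-1]$. Let $\alpha\in\mathbb R^{N+1}$ minimize $\alpha^\top(G_k+\delta I)\alpha$ subject to $\sum_a\alpha_a=1$. Then $\|\alpha\|_1=O^*(1)$ and*

$$
\Big\|\sum_a\alpha_a(D^{-1}z^a)_k\Big\|=O^*(\sqrt\delta).
$$

*Proof.* Put $\theta:=1-1/(2\tau)$ and $|v|_*:=\sup_{j\le k}\theta^{k-j}|v_j|$. In this seminorm, $U$ and $Q$ have norm at most $\theta$, and $D^{-1}$ has norm at most $2\tau$. Note that $\theta^{-T_2}\le2$ and $\theta^H\le\delta$.

In Steps 1–3, $\beta$ is a vector with $\|\beta\|_1\le1$, and we write $v:=\sum_a\beta_az^a$ and $E_j(\beta):=(\beta^\top G_j\beta)^{1/2}$. By Lemma 2,

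$$
E_j(\beta)=\Big(\sum_i\kappa_i\|v_{j-i}\|_2^2\Big)^{1/2}+O^*(\delta). \tag{6}
$$

By Lemma 3 and the choice of $k$, we have $E_j(\beta)\le E_k(\beta)+O^*(\sqrt\delta)$ for $j\in[k-H,k]$.

*Step 1: a Bernstein-type inequality.* We claim that

$$
T_2^j|D^jv|_*\le4^{-j}|v|_*+O^*(\delta),\qquad 0\le j\le d. \tag{7}
$$

For a signal $w$, consider the polynomial $p(i):=\sum_{m<P}\binom im(-D)^mw$ in the variable $i$. The discrete Taylor formula is

$$
U^iw-p(i)=\sum_{m=0}^{i-P}\binom{i-1-m}{P-1}U^m(-D)^Pw,
$$

and its coefficients sum to $\binom iP$. So at the integers of $[0,T_3]$, we have $|p|_*\le K:=|w|_*+\binom{T_3}P|D^Pw|_\infty$.

Markov's inequality, applied to linear functionals of $p$, gives $\max|p'|_*\le(2P^2/T_3)\max|p|_*$ on $[0,T_3]$. Also $\max|p|_*\le K+\frac12\max|p'|_*$, so $\max|p|_*\le2K$ (this is the argument of [24]). Since $Dw=p(0)-p(1)$, we obtain

$$
|Dw|_*\le4P^2K/T_3=K/(4T_2).
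$$

Take $w=D^jv$ with $j<d$. From $T_3DQ=I-Q$, we get $|D^{P+j}v|_\infty\le(2/T_3)^{P+j}|r|_\infty$. Therefore

$$
T_2^{j+1}|D^{j+1}v|_*\le\tfrac14\Big(T_2^j|D^jv|_*+\frac{2^P}{P!}|r|_\infty\Big),
$$

and (7) follows because $2^P/P!\le\delta$.

*Step 2: the Gram matrix controls the past.* Let $j\in[k-H,k]$. By (6), some $i\le T_2$ satisfies $\|v_{j-i}\|_2\le\sqrt2E_j(\beta)+O^*(\delta)$. Summing $|v_t|\le|v_{t-1}|+|(Dv)_t|$ over $j-i<t\le j$ gives

$$
\theta^{k-j}|v_j|\le\sqrt2\,CE_k(\beta)+2T_2|Dv|_*+O^*(\sqrt\delta).
$$

For $j<k-H$, the left side is $O^*(\delta)$. By (7), $2T_2|Dv|_*\le\frac12|v|_*+O^*(\delta)$. Hence

$$
|v|_*\le3CE_k(\beta)+O^*(\sqrt\delta). \tag{8}
$$

*Step 3: an approximate linear relation.* The conditions $(D^jv)_{k-T_2}=0$, for $0\le j<d$, are $N$ homogeneous linear equations in $N+1$ unknowns. Choose a solution with $\|\beta\|_1=1$. Let $m_j$ be the maximum of $|(D^jv)_t|$ over $t\in[k-T_2,k]$. Then $m_j\le T_2m_{j+1}$ for $j<d$, so (7) gives

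$$
m_0\le2T_2^d|D^dv|_*\le2\cdot4^{-d}|v|_*+O^*(\delta).
$$

By (6), $E_k(\beta)\le\sqrt n\,m_0+O^*(\sqrt\delta)$. We insert this in (8) and use $4^d\ge12Cn$. The result is $|v|_*=O^*(\sqrt\delta)$.

*Step 4: normalization.* Write $v=p(Q)z^0$, where now $p(\zeta):=\sum_a\beta_a\zeta^a$. Factor $p=p_1p_2$, where $p_1$ is monic and contains the roots within distance $1/(4\tau)$ of $1$. Both factors are real. Let $\|\cdot\|_1$ denote the sum of the moduli of the coefficients.

For each root $\zeta$ of $p_1$ and each complex signal $w$, we have $|(Q-\zeta)w|_*\ge|w|_*/(4\tau)$. Hence $|p_2(Q)z^0|_*\le(4\tau)^N|v|_*$. Moreover, $\|p_1\|_1\le3^N$, so $\|p_2\|_1\ge3^{-N}$. Each root of $p_2$ satisfies $1+|\zeta|\le(1+8\tau)|1-\zeta|$, so $\|p_2\|_1\le(1+8\tau)^N|p_2(1)|$.

The coefficient vector $\beta^*$ of $p_2/p_2(1)$ therefore satisfies

$$
\sum_a\beta^*_a=1,\qquad\|\beta^*\|_1=O^*(1),\qquad\Big|\sum_a\beta^*_az^a\Big|_*=O^*(\sqrt\delta).
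$$

By (6) and homogeneity, $E_k(\beta^*)=O^*(\sqrt\delta)$.

*Step 5: least squares.* Comparing $\alpha$ with $\beta^*$ gives $E_k(\alpha)^2+\delta\|\alpha\|_2^2=O^*(\delta)$. Thus $\|\alpha\|_1=O^*(1)$. Applying (8) to $\alpha/\|\alpha\|_1$ yields $|\sum_a\alpha_az^a|_*=O^*(\sqrt\delta)$. The bound on $D^{-1}$ concludes the proof. ∎

**Proof of Theorem 1.** The program runs through the scales $T=1,2,4,\dots$. On entering scale $T$, it holds a signal $\hat x$ with $\|\hat x\|\le C\tau$. We maintain the following invariant, for a fixed constant $\epsilon_T$ and a set $\mathcal E$ that depends on the input:

- $\|\hat x_k-x_k\|\le\epsilon_T$ for all $k\notin\mathcal E+[0,H-1]$;
- if $T>1$, a clock of order $T$ covering $\mathcal E+[0,2H]$ has been computed.

The invariant holds initially with $\hat x=0$, $\mathcal E=\mathbb N$ and $\epsilon_1=0$.

The residual $w:=b-D\hat x=D(x-\hat x)$ is bounded by $2C\epsilon_T$ outside $\mathcal E+[0,H]$. Put $r:=w-\mathrm{clip}_{[-2C\epsilon_T,\,2C\epsilon_T]}w$. Then

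$$
\operatorname{supp}r\subseteq\mathcal E+[0,H],\qquad |r|_\infty\le2C^3\tau,\qquad\|x-\hat x-D^{-1}r\|\le2C^2\tau\epsilon_T.
$$

So Lemma 2 applies. Since $I-Q=T_3DQ$, it also gives approximations $\tilde y^a$, with error $O^*(\delta)$, of

$$
T_3\sum_{i=1}^{2P+a}Q^ir=D^{-1}r-D^{-1}z^a,\qquad 0\le a\le N. \tag{9}
$$

Here we used $T_3\le\max(\Lambda,2\tau)$, which holds at every scale that is reached.

If $T_3>\tau$, then $Q$ has norm at most $1/(1+T_3/\tau)\le1/2$, and $|z^0|_\infty=O^*(\delta)$. The program stops and outputs $\hat x+\tilde y^0$. By (9), the error is $O^*(\epsilon_T+\delta)$ at all times.

If $T_3\le\tau$, the program computes $G$ and the clock of Lemma 3. At every time, it also computes the minimizer in Lemma 4,

$$
\alpha_k=\frac{(G_k+\delta I)^{-1}\mathbf 1}{\mathbf 1^\top(G_k+\delta I)^{-1}\mathbf 1}.
$$

Gaussian elimination has cost $\mathrm{poly}(P)$ here, because the matrix is symmetric with eigenvalues in $[\delta,O^*(1)]$. The new estimate is

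$$
\hat x'_k:=\mathrm{clip}_{[-C\tau,\,C\tau]}\Big(\hat x_k+\sum_a\alpha_{k,a}\tilde y^a_k\Big).
$$

By (9) and Lemma 4, its error is $O^*(\epsilon_T+\sqrt\delta)$ outside $\mathcal E'+[0,H-1]$. The invariant thus holds at scale $2T$, with the set $\mathcal E'$ and $\epsilon_{2T}:=(PC\tau)^{cN}(\epsilon_T+\sqrt\delta)$.

There are at most $1+\log_2\tau$ scales, each of cost $\mathrm{poly}(P)$. Since $N=O(\ell^2)$, the final error is at most $2^{O(\ell^3(\ell+\log P))-P/2}$. This is below $\varepsilon/2$ when $c_0$ is large enough. Proposition 1 concludes the proof. ∎

**Proof of Theorem 2.** All norms are $p$-norms, and $F_k:=F(\cdot,u_k)$. We follow the systems $x_k=\lambda F_k(x_{k-1})$ from $\lambda=0$ to $\lambda=1$. At each value of $\lambda$, we hold a signal $\hat x$ with

$$
\|\hat x\|\le1-\frac1{2\tau},\qquad\|r\|\le\frac1{16\tau},\qquad r_k:=\hat x_k-\lambda F_k(\hat x_{k-1}).
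$$

Initially $\hat x=0$. Put $\mu:=1-\lambda\rho\ge1/\tau$ and $\lambda':=\min(1,\lambda+\mu/8)$. As $\rho\ge1/2$, the value $1$ is reached after $O(\log\tau)$ such steps.

For complex $|t|\le2$, define

$$
x_k(t):=(\lambda+t(\lambda'-\lambda))F_k(x_{k-1}(t))+(1-t)r_k.
$$

The right side has norm at most $1-\mu+\mu/4+3\mu/16<1$. By induction on $k$, $x_k(t)$ is holomorphic and stays in $\mathbb B$. Its Taylor coefficients thus satisfy $\|x^j\|\le2^{-j}$. Moreover, $x^0=\hat x$, and $x(1)$ is the exact solution for $\lambda'$.

For $j\ge1$, comparing coefficients gives

$$
x^j_k=A_kx^j_{k-1}+b^j_k,\qquad A_k:=\lambda F_k'(\hat x_{k-1}),
$$

where $b^j$ depends only on $u,r,x^0,\dots,x^{j-1}$. Both $A$ and $b^j$ are computable by Assumption 2.

To check Assumption 1, let $g_k:=\lambda F_k+r_k$, which is bounded by $1-\mu/2$. Following [18], the map $g_k+(\mu/4)(g_k-\hat x_k)$ sends $\mathbb B$ into $\mathbb B$ and $\hat x_{k-1}$ to $\hat x_k$. Its derivative at $\hat x_{k-1}$ is $(1+\mu/4)A_k$. Cauchy's estimate for compositions of these maps gives

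$$
\|\Phi_{k,j}\|\le2\tau(1+\mu/4)^{-(k-j)}\le2\tau\Big(1-\frac1{5\tau}\Big)^{k-j}.
$$

Passing to the infinity norm loses a factor of at most $\sqrt n$.

After rescaling $b^j$, the program of Theorem 1 therefore computes $x^1,\dots,x^q$ in turn. By the error estimate in the proof of Proposition 1, errors grow by a factor of at most $(n\tau)^c2^{c\,\mathfrak c(q)^2}$ from one coefficient to the next. So polynomially many bits of accuracy give a sum $\sum_{j\le q}x^j$ within $2^{1-q}$ of $x(1)$.

We have $\|x(1)\|\le\rho$, and $F_k$ is $2\tau$-Lipschitz on the ball of radius $1-1/(2\tau)$. By the choice of $q$, the computed sum satisfies the requirements on $\hat x$ at $\lambda'$. When $\lambda'=1$, it is within $\varepsilon/2$ of the solution. ∎

**Proof of Theorem 3.** Let $F_k$ be the update of one layer. For a CFN, take $p=\infty$ and $\mathcal X=[-2,2]^n$. In case (b), take the $p$ for which $\|R\|_p\le1$, and $\mathcal X=[-1,1]^n$. All norms are $p$-norms.

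*Step 1: cubic bounds.* For real $x$ and $|e|\le t\le1$,

$$
|\tanh(x+e)-\tanh x|\le\begin{cases}\tan t\le t+t^3,&e\in\mathbb C,\\ 2\tanh(t/2)\le t-t^3/16,&e\in\mathbb R.\end{cases}
$$

The first bound follows from $|\cosh z|\ge|\cos\operatorname{Im}z|$. We deduce that there are $\gamma\ge1/2$ and $t_0$, with $\gamma t_0^2\le1/4$, such that for $x\in\mathcal X$ and $\|e\|\le t\le t_0$,

$$
\|F_k(x+e)-F_k(x)\|\le\begin{cases}t+\gamma t^3,&e\in\mathbb C^n,\\ t-\gamma t^3/(32n),&e\in\mathbb R^n.\end{cases}\tag{10}
$$

In case (b), take $\gamma=1$ and $t_0=1/2$. For $p=2$, use $\sum_iy_i^4\ge\|y\|_2^4/n$ with $y=Re$.

For a CFN, use $\sigma(z)=\frac12+\frac12\tanh(z/2)$, and $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$. The increments of $\tanh$ and of the two gates in (1) then add up to at most $\rho_{\rm CFN}t+\gamma t^3$ for complex $e$, and $\rho_{\rm CFN}t-\gamma t^3/16$ for real $e$, where

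$$
\gamma:=\bar\sigma_f+\frac{\|R_f\|^3+\bar\phi\|R_i\|^3}{16},\qquad t_0:=\frac1{2\max(2,\|R_i\|)}.
$$

Since $\bar\sigma_f\ge1/2$, condition (2) gives $\|R_f\|<2$ and $\bar\phi\|R_i\|<2$. Hence $\gamma t_0^2\le1/8$. We also have $\gamma t_0^3\ge\bar\phi/128$.

*Step 2: reducing the defect.* Let $\hat h$ be a signal in $\mathcal X$ whose defect $r_k:=\hat h_k-F_k(\hat h_{k-1})$ has norm at most $\gamma t^3/4$, with $t\le t_0$. Put $\mu:=2\gamma t^2\le1/2$, and consider the proximal step

$$
e_k=(1-\mu)\big(F_k(\hat h_{k-1}+e_{k-1})-F_k(\hat h_{k-1})\big)-r_k. \tag{11}
$$

By (10), this update maps the complex ball of radius $t$ into the ball of radius $(1-\frac34\gamma t^2)t$. Its Taylor coefficients are computed at polynomial cost from $(\tanh w)'=(1-\tanh^2w)w'$. After rescaling by $t$, the program of Theorem 2 therefore applies, with $\hat h$, $S\hat h$ and the layer input as its inputs.

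Let $\eta:=2^{-16}/n$ and $t_1:=(1-\eta)t/8$. Then

$$
(1-\mu)\Big(t_1-\frac{\gamma t_1^3}{32n}\Big)+\frac{\gamma t^3}4\le t_1,
$$

so the real solution of (11) satisfies $\|e\|\le t_1$. The signal $\hat h+e$ stays in $\mathcal X$, because

$$
\hat h_k+e_k=\mu F_k(\hat h_{k-1})+(1-\mu)F_k(\hat h_{k-1}+e_{k-1}).
$$

By the same identity, its defect is at most $\mu t_1=(1-\eta)\gamma t^3/4$. The maps $F_k$ are 1-Lipschitz on $\mathcal X$. Computing $e$ within $\eta\gamma t^3/16$ and clipping to $\mathcal X$ thus multiplies the bound on the defect by $1-\eta/2$.

*Step 3: initialization and conclusion.* Multiply the second summand of (1), or the whole update in case (b), by $\lambda\in[0,1]$. Steps 1 and 2 remain valid, and $\hat h=0$ is exact for $\lambda=0$. Raising $\lambda$ by $2^{-10}/n$ adds at most $\gamma t_0^3/8$ to the defect. After each increase, $O(n)$ applications of Step 2 bring the defect back below $\gamma t_0^3/8$.

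Once $\lambda=1$, fix $\varepsilon'\le t_0$. Another $O(n\log(n/\varepsilon'))$ applications reduce the defect to $\gamma\varepsilon'^3/(32n)$. Then (10) gives $\|\hat h-h\|\le\varepsilon'$ by induction on $k$. This proves (b) and the single-layer case of (a).

For several layers, a perturbation of a layer input changes the layer state by a factor of at most $\tau(\|W_{\tilde h}\|+\frac14\|W_f\|+\frac14\|W_i\|)$ [1, proof of Theorem 2]. There are at most $n$ layers, so it suffices to simulate each with accuracy $\varepsilon\,(\tau(n+n_u)B)^{-cn}$. ∎

**Proof of Theorem 4.** Apply the input $u_0=1$ and $u_k=0$ for $k\ge1$. Since $\rho^\tau\ge1/4$, the network output has sign $(-1)^k$ and modulus at least $1/8$ for $1\le k\le\tau$. Let $P:=\lceil c_1L(s+\log_2\tau)\rceil$, with $c_1$ a large absolute constant.

Call a layer *$\epsilon$-regular* on an integer interval if each of its states is within $\epsilon$, on that interval, of a real polynomial in $k$ of degree at most $P$. We prove the following claim.

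*If the input of a layer is $\epsilon$-regular on $J\subseteq[1,\tau]$ and $|J|\ge P^8$, then the layer is $O(\tau(s2^s\epsilon+2^{-P}))$-regular on a subinterval of length at least $|J|/P^6$.*

The claim implies the theorem. The network input is $0$-regular on $[1,\tau]$. If $\tau\ge P^{6L+2}$, the output is then within $(c\tau s2^s)^{L+1}2^{-P}<1/8$ of a polynomial of degree at most $P$ on $P^2$ consecutive times. That polynomial would change sign more than $P$ times. Hence $\tau<P^{6L+2}$, and the bound follows from $L\le s$.

*Step 1: freezing the gates.* Let $\eta$ be a small absolute constant. Each of the at most $3s$ pre-activations is within $s2^s\epsilon$ of a polynomial $p$ on $J$. For nonconstant $p$ and integers $|j|\le3P$, the polynomials $p-j$ have $O(P^3)$ complex roots in total. Some point of $J$ is at distance $\Omega(|J|/P^3)$ from these roots and from the ends of $J$. We shift time so that this point is $0$.

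Factoring $p-j$ gives an integer $T=\Omega(\eta|J|/P^4)$, with $[-T,T]\subseteq J$, such that

$$
|p(z)-p(0)|\le\eta|p(0)-j|\qquad\text{for all complex }|z|\le2T.
$$

If $|p(0)|\le2P$, this yields $|p(z)-p(0)|\le\eta\min(1,|p(0)|)$. Otherwise $|p|\ge P$ on $[-T,T]$, and we replace $p$ by the constant $\pm P$, at a cost $O(e^{-P})$ in the activation.

The update of a unit is 1-Lipschitz in its state, so errors accumulate at most linearly in time. Up to the error allowed in the claim, each unit thus obeys

$$
h_k=f(k)\tanh h_{k-1}+v(k)
$$

on $[-T,T]$, with $|h_k|\le2$ and $f(k)\in(0,1)$. The functions $f$ and $v$ are holomorphic for $|z|\le2T$, and there

$$
|f-f_0|=O(\eta(1-f_0)),\qquad|v-v_0|=O(\eta|v_0|),
$$

where $f_0:=f(0)$ and $v_0:=v(0)$.

Let $h^*$ solve $h^*=f_0\tanh h^*+v_0$, and put $\mu:=1-f_0+f_0\tanh^2h^*$. Then

$$
1-f_0\le\mu,\qquad|h^*|\le3\sqrt\mu,\qquad|v_0|\le\mu|h^*|.
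$$

For a radius $T'$ with $2P\le T'\le T$, we use the submultiplicative norm $\|g\|:=\sum_j|g_j|T'^j$ on real power series. The truncation $\Pi$ to degree less than $P$ changes $g$ by at most $2^{-P}\|g\|$ for $|z|\le T'/2$. On polynomials of degree at most $P$, the derivative $\partial$ has norm at most $P/T'$, so $\|I-S\|\le2P/T'$. Cauchy's estimates give $\|f-f_0\|=O(\eta\mu)$ and $\|v-v_0\|=O(\eta\mu^{3/2})$. Let $\nu:=KP/T$, with $K$ a large absolute constant.

*Step 2: the case $\mu\ge\nu$.* Take $T'=T$. The deviation $e=h-h^*$ obeys $e=(1-\mu)Se+\Psi(Se)$, where

$$
\Psi(e):=(f-f_0)\tanh(h^*+e)+v-v_0+f_0\big[\tanh(h^*+e)-\tanh h^*-e\tanh'h^*\big].
$$

Since $|\tanh''h^*|\le2\sqrt\mu$, we have $\|\Psi(e)\|=O(\eta\mu^{3/2})$ for $\|e\|\le2\sqrt{\eta\mu}$. On polynomials of degree at most $P$, the operator $I-(1-\mu)S$ has an inverse of norm at most $2/\mu$. For small $\eta$, the map $e\mapsto(I-(1-\mu)S)^{-1}\Pi\Psi(Se)$ therefore preserves the ball of radius $\sqrt{\eta\mu}$ in this space. Brouwer's theorem gives a fixed point $e$. The polynomial $\bar h:=h^*+e$ satisfies the recursion up to $O(2^{-P})$ on $[-T/2,T/2]$.

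Each step contracts $h-\bar h$ by a factor $1-\Omega(\mu)$. Indeed, either $1-f_0\ge\mu/2$, or $|\bar h|\ge\sqrt\mu/2$. In the second case, at least a third of any segment ending at $\bar h$ lies in $\{|x|\ge|\bar h|/2\}$, where $\tanh'\le1-\Omega(\mu)$. Since $\mu T\ge KP$, we get $|h-\bar h|=O(\tau2^{-P})$ on $[0,T/2]$.

*Step 3: the case $\mu<\nu$.* Now $|h_k|\le\tanh|h_{k-1}|+O(\nu^{3/2})$. Above a level $c_2\sqrt\nu$, with $c_2$ absolute, the modulus decreases by $\Omega(|h|^3)$ per step. It falls below this level within $O(1/\nu)\le T$ steps and stays there. Thus $|h_0|\le c_2\sqrt\nu$.

Write the recursion as $\Delta h=\Psi(Sh)$, with $\Psi(h):=f\tanh h-h+v$. Then $\|\Psi(h)\|=O(\nu^{3/2})$ for $\|h\|\le4c_2\sqrt\nu$. Take $T':=\lfloor\eta'/\nu\rfloor$, with $\eta'$ a small absolute constant.

Let $\Sigma$ map a polynomial $g$ of degree less than $P$ to the polynomial that vanishes at $0$ and has difference $g$. Since $\Delta=(I-\partial/2+\partial^2/6-\cdots)\partial$, we have $\|\Sigma\|\le2T'$. So $\bar h\mapsto h_0+\Sigma\Pi\Psi(S\bar h)$ preserves the ball of radius $2c_2\sqrt\nu$, and has a fixed point. This polynomial starts at $h_0$ and satisfies the recursion up to $O(2^{-P})$. It is therefore within $O(\tau2^{-P})$ of $h$ on $[0,T'/2]$.

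In both cases, the approximation holds on a common interval that starts at $0$ and has length $\Omega(T/P)\ge|J|/P^6$. This proves the claim. ∎
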